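\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Pen}{Pen}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Nearly Minimax $\ell_1$ Estimation in Polynomial Time\\ for Popularity Adjusted Block Models with Flat Blocks\\ and Any Number of Communities}
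\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Popularity Adjusted Block Model (PABM) with $n$ nodes and $K$ communities, the matrix of connection probabilities has about $nK$ parameters, but its rank can be $K^2$. The known estimators whose error is governed by the number of parameters search over all partitions of the nodes. The known guarantees for efficient estimators are governed by the rank. We close this gap in the entrywise $\ell_1$ norm, up to logarithmic factors, for models with flat blocks, meaning that no probability exceeds $\kappa$ times the average of its own block. We construct a randomized polynomial-time estimator with relative $\ell_1$ error $O(\kappa^2\sqrt{K/d}\,\ln^6 n)$, where $d\ge1$ is the expected average degree. We also show that no estimator improves on the order $\sqrt{K/d}$ when $\kappa\ge 3$ and $2\le K\le d\le n/2$. The estimator needs no knowledge of $K$, $\kappa$ or $d$. Probabilities may vanish, and there are no conditions on the rank, the eigenvalues or the community sizes. For bounded $\kappa$, the estimator is consistent with up to $d/\mathrm{polylog}\,n$ communities. It also satisfies an oracle inequality, which allows a small constant fraction of model misspecification and of adversarially edited edges. The main tool is a semidefinite relaxation of cross-ratio tests on four-cycles, whose solutions can be compressed to $nK\,\mathrm{polylog}\,n$ bits.

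\vspace{2mm}
\noindent{\bf AMS Subject Classification}: Primary: 62H12, 62C20. Secondary: 05C80, 90C22
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $A\in\{0,1\}^{n\times n}$ be the symmetric adjacency matrix of a network with $n$ nodes. Its entries are generated independently as
\begin{equation}\label{eq:model}
A_{i,j}\sim \mathrm{Bernoulli}\big((P_*)_{i,j}\big),\qquad 1\le i\le j\le n .
\end{equation}
Block models split the nodes into communities $\calN_1,\ldots,\calN_K$ of sizes $n_1,\ldots,n_K$. We write $c_i=k$ if $i\in\calN_k$. In the Stochastic Block Model (SBM), the probability of an edge depends only on $(c_i,c_j)$. The Degree Corrected Block Model (DCBM) adds one weight per node. The Popularity Adjusted Block Model (PABM) of Sengupta and Chen \cite{SC} gives each node a separate popularity in each community:
\begin{equation}\label{eq:pabm}
(P_*)_{i,j}=V_{i,c_j}V_{j,c_i},\qquad V\in[0,1]^{n\times K}.
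\end{equation}

Noroozi, Rimal and Pensky \cite{NRP} observed that \eqref{eq:pabm} makes every block of $P_*$ a matrix of rank at most one. They fitted such blocks by penalized least squares and proved that, for an unknown and possibly growing $K$, the squared Frobenius error is of order $nK$. No identifiability condition is needed for this bound. It was extended in \cite{NPR} to structurally sparse models, in which some popularities are zero. Both estimators minimize over all partitions of the nodes. In computations they are replaced by sparse subspace clustering, and the error bounds do not cover this replacement.

Later work has concentrated on clustering. Koo, Tang and Trosset \cite{KTT} and Yuan, Liu, Li and Xue \cite{YLLX} proved consistency of spectral algorithms when $P_*$ has rank $K^2$. A further spectral approach is given in \cite{BTS}. Dreveton, Liu, Grossglauser and Thiran \cite{DLGT} studied the optimal clustering error. For estimation with growing $K$, the best efficient guarantee we know comes from singular value thresholding \cite{Cha,Xu} at rank $K^2$. Suppose that the expected average degree is $d\gtrsim\ln n$ and that all probabilities are $O(d/n)$. Then thresholding has relative error $K/\sqrt d$, whereas the number of parameters suggests $\sqrt{K/d}$. The former bound is void for $K\ge\sqrt d$, and for $K\ge\sqrt n$ the matrix $P_*$ may have full rank.

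This leaves a basic question about the model: can the accuracy of the combinatorial estimator be reached in polynomial time when there are many communities? The SBM gives reason for doubt. There, too, spectral estimators miss the minimax rate, and low-degree lower bounds indicate that the loss is unavoidable \cite{LG}.

We show that the answer is positive in the entrywise $\ell_1$ norm, up to logarithmic factors, under one condition. Call a PABM \emph{$\kappa$-flat} if, in each block, the largest probability is at most $\kappa$ times the average probability. The condition is one-sided, so it permits zeros and arbitrarily small probabilities, and it does not compare different blocks. We construct a randomized polynomial-time estimator $\hat P$, with no input other than the network, such that for every $\kappa$-flat PABM with $d\ge1$, with high probability,
\begin{equation}\label{eq:headline}
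\frac{\sum_{i,j}|\hat P_{i,j}-(P_*)_{i,j}|}{\sum_{i,j}(P_*)_{i,j}}\le C\kappa^2\sqrt{\frac Kd}\,\ln^6 n .
\end{equation}
For a fixed $\kappa\ge3$ and $2\le K\le d\le n/2$, this is the minimax rate up to the logarithmic factor. In a dense network with bounded $\kappa$, it gives consistency with as many as $n/\mathrm{polylog}\,n$ communities.

The bound \eqref{eq:headline} is a special case of an oracle inequality, Theorem~\ref{th:main}, which holds for an arbitrary matrix $P_*$. Suppose that the distance from $P_*$ to a $\kappa$-flat PABM and the number of entries edited by an adversary add up to a fraction $\varepsilon$ of the expected number of edges. Then the relative error grows by $O(\kappa\varepsilon\ln(e+\kappa/\varepsilon))$, with no dependence on $K$ or $n$. Efficient robust estimators have been developed for the SBM (see, e.g., \cite{CDDHLS}), but we are not aware of one for the PABM.

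The method does not use the rank of $P_*$ and does not attempt to recover the communities. It keeps a current estimate $Q$, finds a bounded linear test that separates $Q$ from the data, and corrects $Q$. Three kinds of tests are used. The first compares the number of connections between a node and a community. The second compares logarithms of probabilities. These two are inexpensive, because the entrywise logarithm of a positive PABM has rank at most $2K$. On their own, however, they only bound a \emph{squared} Hellinger distance by $\sqrt{K/d}$. This is the slow rate familiar from one-bit matrix completion \cite{CZ,DPBW}. The usual route to the fast rate needs a lower bound on the probabilities (see, e.g., \cite{Laf}), which fails here.

The third test removes the square. A block has rank at most one exactly when all its $2\times2$ minors vanish. We read the signs of these minors from $Q$ rather than from the data. The resulting test is linear in the data, and its only unknown is the partition. We relax the search over partitions to a semidefinite program, and we prove that any solution can be replaced by a test described by $nK\,\mathrm{polylog}\,n$ bits. This is why the error depends on $nK$ rather than on $nK^2$.

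Several ingredients come from earlier work. Cross-ratios eliminate node effects in the tetrad estimator of Graham \cite{Gra}. Correcting an approximation until no test detects an error is the scheme of weak regularity \cite{FK,TTV}, and we use the multiplicative update of \cite{KW}. The compression combines Gaussian rounding of semidefinite programs \cite{AN} with Maurey's sampling argument \cite{Pis}. Control of repeated use of the data through description length appears in \cite{DFHPRR}, and our last step is a penalized form of minimum distance selection \cite{DL}. What is new, to our knowledge, is the family of tests, the inequality showing that it detects the $\ell_1$ error (Proposition~\ref{prop:detect}), and its compression (Lemma~\ref{lem:compress}).

Section~\ref{sec:est} defines the tests and the estimator. Section~\ref{sec:errors} states the upper and lower bounds, gives examples, and lists the limitations of the results. All proofs are in Section~\ref{sec:proofs}.

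\section{Estimation procedure}
\label{sec:est}

\subsection{Notation}

For matrices $B$ and $B'$ of the same size, let $\|B\|_1=\sum_{i,j}|B_{i,j}|$, $\|B\|_\infty=\max_{i,j}|B_{i,j}|$ and $\ip{B}{B'}=\sum_{i,j}B_{i,j}B'_{i,j}$. The Frobenius norm is $\|B\|_F$ and the entrywise product is $B\circ B'$. Scalar functions act on matrices entrywise, $\sign(0)=0$, and $\clip(x;a,b)=\min\{b,\max\{a,x\}\}$. The letter $C$ denotes absolute constants that may change from line to line. Constants with subscripts are absolute and fixed.

Let $\calS_n$ be the set of symmetric $n\times n$ matrices with entries in $[0,1]$. Given a partition, $Z\in\{0,1\}^{n\times K}$ is its membership matrix, and $R^{(k,l)}$ is the block of a matrix $R$ on $\calN_k\times\calN_l$. Let $\calP(K,\kappa)$ be the set of $R\in\calS_n$ that admit a partition into at most $K$ communities such that, for all $k$ and $l$,
\begin{equation}\label{eq:flat}
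\operatorname{rank}R^{(k,l)}\le1,\qquad \|R^{(k,l)}\|_\infty\le \kappa\,\frac{\|R^{(k,l)}\|_1}{n_kn_l}.
\end{equation}
These are the $\kappa$-flat PABMs.

The true matrix $P_*\in\calS_n$ is arbitrary. We observe a matrix $\tA\in\calS_n$, which may be chosen by an adversary who knows $P_*$ and $A$ but not the random numbers that the algorithm will draw. Denote
\begin{equation}\label{eq:Nm}
m=\|\tA-A\|_1,\qquad N=\max\{\|P_*\|_1,n\},\qquad d=N/n .
\end{equation}
In particular, an unobserved diagonal can be set to zero, which adds at most $n$ to $m$. Running time is counted in operations on real numbers, including elementary functions and draws of uniform and Gaussian variables.

\subsection{The tests}

Fix $Q\in\calS_n$. For each pair of nodes $(i,j)$, define an $n\times n$ matrix $F_{i,j}$ by
\begin{equation}\label{eq:F}
F_{i,j}(a,b)=\frac{\min\{Q_{i,j},Q_{i,b},Q_{a,j},Q_{a,b}\}}{Q_{i,j}}\;\sign\big(Q_{i,j}Q_{a,b}-Q_{i,b}Q_{a,j}\big),
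\end{equation}
with $F_{i,j}=0$ if $Q_{i,j}=0$. Note that $\|F_{i,j}\|_\infty\le1$ and $F_{j,i}=F_{i,j}^T$. Let $H=\lceil10\ln n\rceil+4$, let $\Phi_0$ be the $n\times n$ matrix of ones, and let
\[
\Phi_h=\clip(h+\ln Q;\,0,1),\qquad h=1,\ldots,H,
\]
where $\ln0=-\infty$. The set $\calT_K(Q)$ of \emph{tests} consists of all matrices $T$ of the form
\begin{equation}\label{eq:T}
T_{i,j}=\ip{F_{i,j}}{X_{i,j}}+\sum_{h=0}^H(\Phi_h)_{i,j}\,(G_h^+-G_h^-)_{i,j}.
\end{equation}
Here $X$ is an $n^2\times n^2$ matrix with $n\times n$ blocks $X_{i,j}$, and $G_h^\pm$ are $n\times n$ matrices. They are symmetric and satisfy, for all $i$ and $h$,
\begin{equation}\label{eq:constraints}
\begin{gathered}
X\succeq0,\qquad \Tr X\le K,\qquad \|X_{i,i}\|_1\le1,\\
G_h^\pm\succeq0,\qquad (G_h^\pm)_{i,i}\le2\sqrt K,\qquad \|T\|_\infty\le1 .
\end{gathered}
\end{equation}
Every test is symmetric, and $0\in\calT_K(Q)$. The feasible set \eqref{eq:constraints} is convex, is polynomially bounded, and contains a ball of inverse polynomial radius centered at $X=n^{-6}I$, $G_h^\pm=n^{-6}I$. Hence, for $\|Y\|_\infty\le 1$, a feasible point that maximizes $\ip TY$ up to an additive error of one can be found in polynomial time \cite{GLS}.

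For $R\in\calS_n$, denote
\[
\Val_K(Q,R)=\max_{T\in\calT_K(Q)}\ip{T}{Q-R}.
\]
Clearly, $\Val_K(Q,R)\le\|Q-R\|_1$. The following statement is an approximate converse when $R$ is a flat PABM. It places no restriction on $Q$.

\begin{prop}\label{prop:detect}
There is a constant $C_1\ge1$ such that, for all $Q\in\calS_n$, all $R\in\calP(K,\kappa)$ and all integers $1\le\lambda\le\lceil4\ln n\rceil$,
\begin{equation}\label{eq:detect}
\|Q-R\|_1\le C_1\kappa\lambda\left[\Val_K(Q,R)+e^{-\lambda}\big(\kappa\|R\|_1+1\big)\right].
\end{equation}
\end{prop}

The program has about $n^4$ variables, but its solutions have short descriptions.

\begin{lem}\label{lem:compress}
Let $n$ exceed an absolute constant, let $K\le n$, and put $B_K=\lceil C_2\,nK\ln^6n\rceil$ for a suitable constant $C_2$. There is a map $\Dec_K(Q,w)$, computable in polynomial time, which assigns to each $Q\in\calS_n$ and each word $w\in\{0,1\}^{B_K}$ a symmetric matrix with entries in $[-2,2]$, and which has the following property. Given $Q$, a test $T\in\calT_K(Q)$ with its representation \eqref{eq:T}, and a symmetric $Y$ with $\|Y\|_\infty\le1$, a randomized polynomial-time procedure finds, with probability at least $1-e^{-n}$, a word $w$ such that
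\begin{equation}\label{eq:compress}
\ip{\Dec_K(Q,w)}{Y}\ge\ip TY-1 .
\end{equation}
\end{lem}

\subsection{The algorithm and the penalty}
\label{sec:alg}

The following procedure depends on an integer $K$ and a number $\Gamma\ge2$. Each of its stages is designed to halve the error.

\medskip
\noindent{\bf Algorithm 1.} Set $Q^\circ=0$ and $r=n^2$. While $r\ge n$, carry out the following stage, starting from the $n\times n$ matrix $M=0$.
\begin{enumerate}
\item With $\beta=1/(2\Gamma)$, compute
\[
W=Q^\circ-r\,\frac{\sinh(\beta M)}{\sum_{i,j}\cosh(\beta M_{i,j})},\qquad Q=\clip(W;0,1).
\]
\item Find $T\in\calT_K(Q)$ with $\ip T{Q-\tA}\ge\Val_K(Q,\tA)-1$.
\item If $\ip T{Q-\tA}\le4r/\Gamma$, end the stage: record $Q$ as a \emph{candidate}, set $Q^\circ=Q$, and replace $r$ by $r/2$.
\item Otherwise, apply Lemma~\ref{lem:compress} with $Y=Q-\tA$ to obtain a word $w$, and put $\tilde T=\Dec_K(Q,w)$. Let $T'$ be equal to $-2$ where $W<0$, to $2$ where $W>1$, and to $\tilde T$ elsewhere. Replace $M$ by $M+T'$ and return to Step~1.
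\end{enumerate}
Abandon the run if no word is found, or if Step~4 is executed more than $2\Gamma^2\ln(2n^2)$ times in one stage. Candidates recorded earlier are kept.

\medskip
The \emph{transcript} of a run at a given moment is a binary string $z$ that lists $K$, $\Gamma$ and, in order, the words used and the ends of stages so far. The data influence $Q$ only through the transcript. Indeed, replaying $z$ without the data reproduces the current matrix $Q$ and the last matrix $\tilde T$. Denote them by $Q(z)$ and $\tilde T(z)$, and set them to zero when they are undefined or when $z$ is not a well-formed transcript. Let $\ell(z)=|z|+\ln n$, where $|z|$ is the length of $z$. A run has at most $1+\log_2n$ stages. Hence all its transcripts, even when extended by one more word, satisfy
\begin{equation}\label{eq:length}
\ell(z)\le\ell_*(K,\Gamma):=C_3\,\Gamma^2nK\ln^8n .
\end{equation}

We run Algorithm~1 for all $K\in\{1,\ldots,n\}$ and all powers of two $\Gamma\in[2,n]$. Let $\mathcal Z$ consist of the transcripts of all candidates, together with the empty string, for which $Q(z)=0$. With $\hat N=\max\{\|\tA\|_1,n\}$ and $\Sigma(z,z')=\sign(Q(z)-Q(z'))$, define
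\begin{align}
\Pen(z)&=24\left(\sqrt{\ell(z)\hat N}+\ell(z)\right),\label{eq:pen}\\
\Crit(z)&=\Pen(z)+\max_{z'\in\mathcal Z}\left\{\ip{\Sigma(z,z')}{Q(z)-\tA}-\Pen(z')\right\}.\nonumber
\end{align}
The estimator is
\begin{equation}\label{eq:Phat}
\hat P=Q(\hat z),\qquad \hat z\in\operatorname*{argmin}_{z\in\mathcal Z}\Crit(z).
\end{equation}
For $n$ below the constant in Lemma~\ref{lem:compress}, we set $\hat P=0$. The running time is bounded by a fixed polynomial in $n$.

\section{The estimation errors}
\label{sec:errors}

\subsection{The oracle inequality}

\begin{thm}\label{th:main}
Let $n\ge2$ and $P_*\in\calS_n$, let $A$ follow \eqref{eq:model}, and let $m$ and $N$ be given by \eqref{eq:Nm}. With probability at least $1-n^{-2}$, the estimator \eqref{eq:Phat} satisfies, simultaneously for all $K\le n$, $\kappa\ge1$ and $R\in\calP(K,\kappa)$,
\begin{equation}\label{eq:oracle}
\|\hat P-P_*\|_1\le C\kappa\,\Delta\ln\left(e+\frac{\kappa N}{\Delta}\right)+C\kappa^2\sqrt{nKN}\,\ln^6n .
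\end{equation}
Here $\Delta=\|P_*-R\|_1+m$, the constant $C$ is absolute, and the first term is zero if $\Delta=0$.
\end{thm}

The first term in \eqref{eq:oracle} accounts for misspecification and corruption. The second is, up to the factor $\kappa^2\ln^6n$, the cost of estimating $nK$ parameters from about $N$ edges. Since $x\ln(e+a/x)$ increases in $x$ and $\|\hat P-P_*\|_1\le n^2$, taking $R=P_*$ gives the following.

\begin{cor}\label{cor:rate}
If $P_*\in\calP(K,\kappa)$ and $\tA$ coincides with $A$ off the diagonal, then
\[
N^{-1}\,\EE\|\hat P-P_*\|_1\le C\kappa^2\sqrt{K/d}\,\ln^6n .
\]
\end{cor}

\subsection{The lower bound}

\begin{thm}\label{th:lower}
Let $\rho\le1/2$ and $2\le K\le n\rho$. For every estimator $\check P$ based on $A$, there is a matrix $P_*\in\calP(K,3)$ with all entries in $[\rho/2,3\rho/2]$ such that
\[
(n^2\rho)^{-1}\,\EE\|\check P-P_*\|_1\ge\frac1{128}\sqrt{\frac K{n\rho}} .
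\]
\end{thm}

For these matrices, $d$ is within a factor of two of $n\rho$. Thus, over $\calP(K,\kappa)$ with a fixed $\kappa\ge3$, the minimax $\ell_1$ risk and the best risk attainable in polynomial time differ by a factor of at most $C\kappa^2\ln^6n$, throughout the range of Theorem~\ref{th:lower}.

\subsection{The sparse PABM and other examples}

\noindent{\bf Structural sparsity.} The papers \cite{NRP,NPR} put forward the PABM as a model in which some probabilities are zero while the block averages are not small. If all probabilities are at most $\tau_n$ and each nonzero block has average at least $\tau_n/\kappa$, then $P_*\in\calP(K,\kappa)$. The zero popularities may be located anywhere, and $\tau_n$ need not be known.

\smallskip
\noindent{\bf Random popularities.} Let $V_{i,l}=b_{c_i,l}\,\zeta_{i,l}$, where the $b_{k,l}\in[0,1]$ are arbitrary and the $\zeta_{i,l}\in[0,1]$ are independent with means at least $\mu$. Suppose that $\min_kn_k\ge32\mu^{-1}\ln n$. By Chernoff's inequality, with probability at least $1-n^{-2}$, the average of $\zeta_{i,l}$ over $i\in\calN_k$ is at least $\mu/2$ for all $k,l$. On this event, $P_*\in\calP(K,4/\mu^2)$. This covers distributions with an atom at zero, as well as the uniform popularities used in the simulations of \cite{NRP}.

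\smallskip
\noindent{\bf Heterogeneous degrees.} The matrix $R$ in \eqref{eq:oracle} may use a finer partition than the true one. For instance, consider a DCBM, and scale the weights so that the largest in each community equals one. Set the weights below $n^{-2}$ to zero, and split each community into $O(\ln n)$ groups in which the weights differ by at most a factor of two. This gives $R\in\calP(CK\ln n,4)$ with $\|P_*-R\|_1\le2$. Every SBM belongs to $\calP(K,1)$.

\begin{rem}{\bf (Limitations.)} {\rm
The loss is the $\ell_1$ norm, and we do not prove the Frobenius bound of \cite{NRP} for an efficient estimator. The bound deteriorates with $\kappa$, which is large when only a small fraction of the nodes of a community is active in a block. We do not prove the optimal rate for such models. The matrix $\hat P$ need not be a PABM, and no clustering guarantee is claimed. Finally, the running time is a polynomial of high degree, so Algorithm~1 shows what is computationally possible and is not intended for practical use.}
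\end{rem}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:main}}

{\bf Overview.} All matrices that the algorithm can produce have short transcripts, so their random errors are bounded simultaneously. While the radius $r$ is large compared with these errors, each update makes progress, and so the stage ends. At that moment no test separates $Q$ from $P_*$, and Proposition~\ref{prop:detect} shows that the error is at most $r/2$. The selection rule \eqref{eq:Phat} loses only a constant factor.

\medskip
\noindent{\bf Proof.} We may assume that $n$ exceeds an absolute constant, since otherwise \eqref{eq:oracle} holds for large $C$. Put $b(\ell)=12(\sqrt{\ell N}+\ell)$. The procedure of Lemma~\ref{lem:compress} is called at most $n^6$ times. We work on the event that all these calls succeed and that the conclusions of Lemma~\ref{lem:conc} below hold. This event has probability at least $1-n^{-2}$ and does not depend on $K$, $\kappa$ or $R$.

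\smallskip
\emph{Step 1: selection.} By \eqref{eq:conc3}, $N\le2(\hat N+m)$ and $\hat N\le2N+m$. Together with $\sqrt{2\ell m}\le\ell+m/2$, this gives
\begin{equation}\label{eq:penb}
b(\ell(z))\le\Pen(z)+6m,\qquad \Pen(z)\le C\,[\,b(\ell(z))+m\,].
\end{equation}
Hence, by \eqref{eq:conc2},
\[
|\ip{\Sigma(z,z')}{\tA-P_*}|\le\Pen(z)+\Pen(z')+13m .
\]
Fix $z\in\mathcal Z$ and write $E(z)=\|Q(z)-P_*\|_1$. The last inequality implies
\[
\Crit(z)\le E(z)+2\Pen(z)+13m.
\]
Taking $z'=z$ in the definition of $\Crit(\hat z)$, and using $\ip{\Sigma(\hat z,z)}{\hat P-Q(z)}=\|\hat P-Q(z)\|_1$, we also obtain
\[
\Crit(\hat z)\ge\|\hat P-Q(z)\|_1-E(z)-2\Pen(z)-13m .
\]
Since $\Crit(\hat z)\le\Crit(z)$, the triangle inequality and \eqref{eq:penb} yield
\begin{equation}\label{eq:select}
\|\hat P-P_*\|_1\le3E(z)+C\,[\,b(\ell(z))+m\,]\qquad\text{for every }z\in\mathcal Z .
\end{equation}

\smallskip
\emph{Step 2: choice of a run.} Fix $K$, $\kappa$ and $R\in\calP(K,\kappa)$, and let $E_0=\kappa^2\sqrt{nKN}\ln^6n$. For the empty string, \eqref{eq:select} gives $\|\hat P-P_*\|_1\le C(N+m)$. This proves \eqref{eq:oracle} if $\Delta\ge N$ or $E_0\ge N$. We therefore assume that $\Delta<N$ and $E_0<N$. Then $\|R\|_1\le2N$ and $\kappa\le n^{1/4}$. Put
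\[
\Delta'=\max\{\Delta,1\},\qquad\lambda=\lceil\ln(e+\kappa N/\Delta')\rceil\le\lceil4\ln n\rceil .
\]
We have $e^{-\lambda}(\kappa\|R\|_1+1)\le3\Delta'$. Since tests are bounded by one, $\Val_K(Q,R)\le\Val_K(Q,P_*)+\Delta'$. By Proposition~\ref{prop:detect}, every $Q\in\calS_n$ therefore satisfies
\begin{equation}\label{eq:detectP}
\|Q-P_*\|_1\le5C_1\kappa\lambda\,[\,\Val_K(Q,P_*)+\Delta'\,].
\end{equation}
Let $\Gamma$ be the power of two in $[80C_1\kappa\lambda,160C_1\kappa\lambda)$. For large $n$ we have $\Gamma\le n$, so the run with parameters $(K,\Gamma)$ is carried out. Let $\ell_*=\ell_*(K,\Gamma)$ and
\[
\nu=b(\ell_*)+2\Delta' .
\]
Let $Q$ be any matrix computed in this run and let $w$ be any word. Then $\Dec_K(Q,w)=\tilde T(z)$ for a string $z$ with $\ell(z)\le\ell_*$. Hence \eqref{eq:conc1} and $m\le\Delta'$ give
\begin{equation}\label{eq:noise1}
|\ip{\Dec_K(Q,w)}{\tA-P_*}|\le\nu .
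\end{equation}
By Lemma~\ref{lem:compress} with $Y=\tA-P_*$, for each test $T$ there exists a word satisfying \eqref{eq:compress}. Consequently,
\begin{equation}\label{eq:noise2}
\ip T{\tA-P_*}\le\nu+1\qquad\text{for all }T\in\calT_K(Q).
\end{equation}

\smallskip
\emph{Step 3: one stage.} Consider a stage that starts with $\|Q^\circ-P_*\|_1\le r$, and suppose that $\gamma:=r/\Gamma\ge\nu$. In particular, $\gamma\ge\Delta'\ge1$. Whenever Step~4 of the algorithm is executed, \eqref{eq:compress} and \eqref{eq:noise1} imply
\[
\ip{\tilde T}{Q-P_*}\ge4\gamma-1-\nu\ge2\gamma .
\]
Next, $T'_{i,j}(W-P_*)_{i,j}\ge\tilde T_{i,j}(Q-P_*)_{i,j}$ for each entry. Indeed, the two sides are equal if $W_{i,j}\in[0,1]$. Otherwise, the left side equals $2|W-P_*|_{i,j}\ge2|Q-P_*|_{i,j}$. Thus $\ip{T'}{W-P_*}\ge2\gamma$, and Lemma~\ref{lem:mw} shows that Step~4 is executed at most $2\Gamma^2\ln(2n^2)$ times. The run is not abandoned, and the stage ends in Step~3.

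At that moment $\Val_K(Q,\tA)\le4\gamma+1$. By \eqref{eq:noise2}, $\Val_K(Q,P_*)\le4\gamma+\nu+2\le7\gamma$. Now \eqref{eq:detectP} gives
\[
\|Q-P_*\|_1\le40C_1\kappa\lambda\,\gamma\le r/2 .
\]

\smallskip
\emph{Step 4: conclusion.} Initially, $\|Q^\circ-P_*\|_1\le n^2=r$. Also, $\Gamma\nu\ge n$. By induction, all stages with $r\ge\Gamma\nu$ are completed, and each preserves the inequality $\|Q^\circ-P_*\|_1\le r$. Hence some $z\in\mathcal Z$ satisfies $E(z)\le\Gamma\nu$ and $\ell(z)\le\ell_*$. By \eqref{eq:select}, $\|\hat P-P_*\|_1\le C\Gamma\nu$.

It remains to evaluate $\Gamma\nu$. Since $\Gamma\le C\kappa\ln n$ and $E_0<N$, \eqref{eq:length} gives $\ell_*\le CN$. Therefore $b(\ell_*)\le C\Gamma\sqrt{nKN}\ln^4n$, and
\[
\Gamma\nu\le C\kappa\lambda\Delta'+CE_0 .
\]
If $\Delta\ge1$, this is \eqref{eq:oracle}. If $\Delta<1$, then $\kappa\lambda\Delta'\le CE_0$, and \eqref{eq:oracle} follows as well. \qed

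\subsection{Proof of Proposition~\ref{prop:detect}}

Fix a partition for which $R$ satisfies \eqref{eq:flat}. Denote
\[
v=\Val_K(Q,R)\ge0,\qquad \eta_{i,j}=\big(\sqrt{Q_{i,j}}-\sqrt{R_{i,j}}\big)^2,\qquad\calH=\sum_{i,j}\eta_{i,j}.
\]
We exhibit three tests. The first two show that $\|Q-R\|_1\le C\kappa(v+\calH)$, and the third bounds $\calH$.

We shall use the following representation. If $B\in[-1,1]^{n\times K}$, then the matrix with entries $B_{i,c_j}+B_{j,c_i}$ is
\begin{equation}\label{eq:BZ}
BZ^T+ZB^T=G^+-G^-,\qquad G^\pm=\tfrac12\big(K^{-1/4}B\pm K^{1/4}Z\big)\big(K^{-1/4}B\pm K^{1/4}Z\big)^T .
\end{equation}
The rows of $K^{-1/4}B$ and of $K^{1/4}Z$ have Euclidean norm at most $K^{1/4}$. Hence $(G^\pm)_{i,i}\le2\sqrt K$, as required in \eqref{eq:constraints}.

\medskip
\noindent\emph{Step 1: popularities.} Let $B_{i,l}=\frac12\sign\sum_{j\in\calN_l}(Q-R)_{i,j}$. By \eqref{eq:BZ}, the matrix $BZ^T+ZB^T$ is a test that involves only the term $h=0$ in \eqref{eq:T}. Its inner product with $Q-R$ shows that
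\begin{equation}\label{eq:margins}
\sum_{i}\sum_l\Big|\sum_{j\in\calN_l}(Q-R)_{i,j}\Big|\le v .
\end{equation}

\medskip
\noindent\emph{Step 2: cross-ratios.} Let $\chi\in\RR^{n^2}$ consist of the blocks $\chi_i=1_{\calN_{c_i}}/n_{c_i}\in\RR^n$, where $1_{\calN_k}$ is the indicator vector of $\calN_k$. Take $X=\chi\chi^T$ and $G_h^\pm=0$. Then $\Tr X=\sum_i1/n_{c_i}\le K$ and $\|X_{i,i}\|_1=1$. The entry $T_{i,j}$ is the average of $F_{i,j}(a,b)$ over $a\in\calN_{c_i}$ and $b\in\calN_{c_j}$, so $\|T\|_\infty\le1$. Hence $T$ is a test.

A \emph{quadruple} in the block $(k,l)$ is a choice of $i,a\in\calN_k$ and $j,b\in\calN_l$. Its corners are the entries $(i,j)$, $(i,b)$, $(a,j)$ and $(a,b)$. Let $\omega$ and $\omega_R$ be the minima of $Q$ and of $R$ over the corners, and let $\sigma=\sign(Q_{i,j}Q_{a,b}-Q_{i,b}Q_{a,j})$. For a matrix $y$, write
\[
Dy=y_{i,j}-y_{i,b}-y_{a,j}+y_{a,b}.
\]
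Put $y_\alpha=(Q_\alpha-R_\alpha)/Q_\alpha$ for each entry $\alpha$, with $y_\alpha=0$ if $Q_\alpha=0$. Then $F_{i,j}(a,b)(Q-R)_{i,j}=\omega\sigma y_{i,j}$. Exchanging $i$ with $a$, or $j$ with $b$, preserves $\omega$ and reverses $\sigma$. Therefore
\begin{equation}\label{eq:sym}
4v\ge4\ip T{Q-R}=\sum_{k,l}\frac1{n_kn_l}\sum_{i,a,j,b}\omega\sigma\,Dy .
\end{equation}

Call an entry $\alpha$ \emph{regular} if $Q_\alpha,R_\alpha>0$ and $|\ln(Q_\alpha/R_\alpha)|\le1$. Put $x_\alpha=\ln(Q_\alpha/R_\alpha)$ for regular entries and $x_\alpha=0$ otherwise. We claim that every quadruple satisfies
\begin{equation}\label{eq:quad}
\omega\sigma\,Dy\ge e^{-1}\omega_R|Dx|-70\sum_{\text{corners }\alpha}\eta_\alpha .
\end{equation}
Suppose first that all corners are regular. Since the block of $R$ has rank one, $R_{i,j}R_{a,b}=R_{i,b}R_{a,j}>0$, and so $\sigma=\sign(Dx)$. By Lemma~\ref{lem:elem}(b), $\omega|y_\alpha-x_\alpha|\le7\eta_\alpha$ at each corner. As $\omega\ge e^{-1}\omega_R$, the claim follows.

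Suppose now that a corner $\alpha_0$ is not regular. By Lemma~\ref{lem:elem}(a), both $\omega$ and $\omega_R$ are at most $7\eta_{\alpha_0}$. At a regular corner, $|y_\alpha|\le2$, so $\omega|y_\alpha|\le14\eta_{\alpha_0}$. At any other corner, $\omega|y_\alpha|\le|Q_\alpha-R_\alpha|\le7\eta_\alpha$. Hence $\omega|Dy|\le56\max_\alpha\eta_\alpha$. Also, $|Dx|\le4$, so $e^{-1}\omega_R|Dx|\le11\eta_{\alpha_0}$. This proves \eqref{eq:quad}.

Summing \eqref{eq:quad} and using \eqref{eq:sym}, we obtain
\begin{equation}\label{eq:cyc}
\sum_{k,l}\frac1{n_kn_l}\sum_{i,a,j,b}\omega_R|Dx|\le e\,(4v+280\calH).
\end{equation}

Consider a block with $S_{k,l}=\|R^{(k,l)}\|_1>0$. Each corner value of $R$, multiplied by the value at the opposite corner, equals $R_{i,j}R_{a,b}$. Hence, by flatness,
\begin{equation}\label{eq:useflat}
\omega_R\ge\frac{R_{i,j}R_{a,b}}{\|R^{(k,l)}\|_\infty}\ge\frac{n_kn_l}{\kappa S_{k,l}}\,R_{i,j}R_{a,b}.
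\end{equation}
Let $\EE_{k,l}$ denote the expectation when $(i,j)$ and $(a,b)$ are drawn independently from the distribution $R^{(k,l)}/S_{k,l}$. By \eqref{eq:cyc} and \eqref{eq:useflat},
\begin{equation}\label{eq:cyc2}
\sum_{k,l}S_{k,l}\,\EE_{k,l}|Dx|\le e\kappa\,(4v+280\calH),
\end{equation}
where zero blocks are omitted. The distribution $R^{(k,l)}/S_{k,l}$ is a product measure, so $i,j,a,b$ are independent. Let $\bar x_{i\cdot}$, $\bar x_{\cdot j}$ and $\bar x$ be the row, column and overall means of $x$ in the block under this measure. Then
\[
\EE_{k,l}[\,Dx\mid i,j\,]=x_{i,j}-\bar x_{i\cdot}-\bar x_{\cdot j}+\bar x .
\]
By Jensen's inequality, and since $|\bar x|\le\EE_{k,l}|\bar x_{i\cdot}|$,
\begin{equation}\label{eq:poincare}
\EE_{k,l}|x_{i,j}|\le\EE_{k,l}|Dx|+2\,\EE_{k,l}|\bar x_{i\cdot}|+\EE_{k,l}|\bar x_{\cdot j}| .
\end{equation}
By Lemma~\ref{lem:elem}(c) and \eqref{eq:margins},
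\[
\sum_{k,l}S_{k,l}\,\EE_{k,l}|\bar x_{i\cdot}|=\sum_i\sum_l\Big|\sum_{j\in\calN_l}R_{i,j}x_{i,j}\Big|\le v+7\calH .
\]
By symmetry, the same bound holds for the column means. Multiply \eqref{eq:poincare} by $S_{k,l}$, sum over the blocks, and apply \eqref{eq:cyc2} and Lemma~\ref{lem:elem}(c). This gives
\begin{equation}\label{eq:step2}
\|Q-R\|_1\le\sum_{i,j}R_{i,j}|x_{i,j}|+7\calH\le C\kappa\,(v+\calH).
\end{equation}

\medskip
\noindent\emph{Step 3: logarithms.} Let $h_{k,l}$ be the largest integer in $[0,\lceil2\ln n\rceil]$ such that $\mu_{k,l}:=e^{-h_{k,l}}\ge\|R^{(k,l)}\|_\infty$. Then $\mu_{k,l}\le e\|R^{(k,l)}\|_\infty+n^{-2}$. Factor each block of $R$ into two nonnegative vectors with equal maxima. This gives $U\in[0,1]^{n\times K}$ such that $R_{i,j}=\mu_{k,l}U_{i,l}U_{j,k}$ for $i\in\calN_k$, $j\in\calN_l$. For such $i$ and $j$, define
\[
U'_{i,l}=\max\{U_{i,l},e^{-\lambda}\},\qquad R'_{i,j}=\mu_{k,l}U'_{i,l}U'_{j,k},\qquad Q'_{i,j}=\clip\big(Q_{i,j};\,e^{-2\lambda-1}\mu_{k,l},\,e\mu_{k,l}\big).
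\]
If $R'_{i,j}\ne R_{i,j}$, then one of the two factors $U'$ equals $e^{-\lambda}$. Hence $0\le R'_{i,j}-R_{i,j}\le e^{-\lambda}\mu_{k,l}$ and, by flatness,
\begin{equation}\label{eq:Rprime}
\|R'-R\|_1\le e^{-\lambda}\big(e\kappa\|R\|_1+1\big).
\end{equation}

Let $\Psi=\ln Q'-\ln R'$. Since $R'_{i,j}\in[e^{-2\lambda}\mu_{k,l},\mu_{k,l}]$, we have $\|\Psi\|_\infty\le2\lambda+1$. Splitting the range of $\ln Q'_{i,j}$ into intervals of unit length, and using $Q_{i,j}\le1$ and $h_{k,l}+2\lambda+1\le H$, we can write
\[
\Psi_{i,j}=\sum_{h=1}^H(\Phi_h)_{i,j}\,\mathbf 1\{h_{k,l}\le h\le h_{k,l}+2\lambda+1\}-(2\lambda+1)-\ln U'_{i,l}-\ln U'_{j,k}.
\]
After division by $2\lambda+1$, the coefficient of each $\Phi_h$, including $\Phi_0$, has the form $B_{i,c_j}+B_{j,c_i}$ with $\|B\|_\infty\le1$. By \eqref{eq:BZ}, $\Psi/(2\lambda+1)$ is a test with $X=0$.

Next, every entry satisfies
\[
\Psi_{i,j}\,(Q-R')_{i,j}\ge\Big(\sqrt{Q_{i,j}}-\sqrt{R'_{i,j}}\Big)^2 .
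\]
If $Q'_{i,j}=Q_{i,j}$, this is the inequality $(q-r)\ln(q/r)\ge(\sqrt q-\sqrt r)^2$ for $q,r>0$. Otherwise, $\Psi_{i,j}$ has the sign of $(Q-R')_{i,j}$ and absolute value at least one, and $|q-r|\ge(\sqrt q-\sqrt r)^2$. Consequently,
\[
\calH\le2\ip\Psi{Q-R'}+2\|R'-R\|_1\le2(2\lambda+1)\big(v+\|R'-R\|_1\big)+2\|R'-R\|_1 .
\]
Substituting this bound and \eqref{eq:Rprime} into \eqref{eq:step2} proves \eqref{eq:detect}. \qed

\subsection{Proof of Lemma~\ref{lem:compress}}

We construct an unbiased random approximation of $T$ that has a short description. Let $p=\lceil10\ln n\rceil$, and write $\|\xi\|_{L_p}=(\EE|\xi|^p)^{1/p}$. We use three standard facts.
\begin{enumerate}
\item[(i)] If $\xi_1,\xi_2,\ldots$ are independent and centered, then $\|\sum_t\xi_t\|_{L_p}\le C\sqrt p\,(\sum_t\|\xi_t\|_{L_p}^2)^{1/2}$. This follows from symmetrization and the inequalities of Khintchine and Minkowski.
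\item[(ii)] If $\zeta$ is a standard Gaussian vector and $\Theta$ is a square matrix, then $\|\zeta^T\Theta\zeta-\Tr\Theta\|_{L_p}\le Cp\|\Theta\|_F$. See \cite[Example~2.12 and Theorem~2.3]{BLM}.
\item[(iii)] For $n$ random variables, $\big\|\max_a|\xi_a|\big\|_{L_p}\le n^{1/p}\max_a\|\xi_a\|_{L_p}\le2\max_a\|\xi_a\|_{L_p}$.
\end{enumerate}

\medskip
\noindent\emph{Step 1: rounding of $X$.} Draw $g=X^{1/2}\zeta\sim N(0,X)$, and split it into blocks $g_1,\ldots,g_n\in\RR^n$. Fix $(i,j)$ and write $F=F_{i,j}$. Then $g_i^TFg_j=\zeta^T\Theta\zeta$ for a matrix $\Theta$ with $\Tr\Theta=\ip F{X_{i,j}}$ and
\[
\|\Theta\|_F^2=\sum_{a,a',b,b'}X_{i,i}(a,a')\,X_{j,j}(b,b')\,F(a,b)\,F(a',b')\le\|X_{i,i}\|_1\|X_{j,j}\|_1\le1 .
\]
Likewise, each coordinate of $Fg_j$ and of $F^Tg_i$ is a centered Gaussian variable with variance at most one. By (ii) and (iii),
\begin{equation}\label{eq:gauss}
\big\|g_i^TFg_j-\ip F{X_{i,j}}\big\|_{L_p}\le Cp,\qquad \big\|\,\|Fg_j\|_\infty\big\|_{L_p}+\big\|\,\|F^Tg_i\|_\infty\big\|_{L_p}\le C\sqrt p .
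\end{equation}

Now replace each $g_i$ by a sparse vector. Let $s_i=\lceil\|g_i\|_1^2\rceil$. Given $g$, draw indices $a_1,\ldots,a_{s_i}$ independently with probabilities $|g_i(a)|/\|g_i\|_1$, and put
\[
u_i=\frac{\|g_i\|_1}{s_i}\sum_{t=1}^{s_i}\sign(g_i(a_t))\,\mathbf e_{a_t},
\]
where $\mathbf e_a$ is a coordinate vector and $u_i=0$ if $g_i=0$. Let $(u_i')$ be a conditionally independent copy of $(u_i)$. For a fixed vector $f$, and given $g$, the variable $(u_i-g_i)^Tf$ is a sum of $s_i$ independent centered terms, each bounded by $2\|g_i\|_1\|f\|_\infty/s_i$. By (i) and the choice of $s_i$, conditionally on $g$,
\begin{equation}\label{eq:maurey}
\|(u_i-g_i)^Tf\|_{L_p}\le C\sqrt p\,\|f\|_\infty .
\end{equation}
The same holds for $u_i'$. Applying \eqref{eq:maurey} to the rows of $F$, and then (iii) and \eqref{eq:gauss}, we obtain $\big\|\,\|Fu_j'\|_\infty\big\|_{L_p}\le C\sqrt p$.

Put $\Xi_{i,j}=u_i^TF_{i,j}u_j'$. Then $\EE\,\Xi_{i,j}=\ip F{X_{i,j}}$, and
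\[
\Xi_{i,j}-\ip F{X_{i,j}}=(u_i-g_i)^TFu_j'+(u_j'-g_j)^TF^Tg_i+\big(g_i^TFg_j-\ip F{X_{i,j}}\big).
\]
Apply \eqref{eq:maurey} to the first term conditionally on $(g,u')$, and to the second term conditionally on $g$. Together with \eqref{eq:gauss}, this gives
\begin{equation}\label{eq:atom}
\big\|\Xi_{i,j}-\ip{F_{i,j}}{X_{i,j}}\big\|_{L_p}\le Cp .
\end{equation}

\medskip
\noindent\emph{Step 2: averaging.} Let $J_1=\lceil C_4p^3\rceil$ and $J_2=\lceil C_4Kp^4\rceil$. Take independent copies $\Xi^{(1)},\ldots,\Xi^{(J_1)}$ of $\Xi$ and independent vectors $\xi^\pm_{h,t}\sim N(0,G_h^\pm)$. Define
\begin{equation}\label{eq:That}
\hat T=\frac1{J_1}\sum_{t=1}^{J_1}\Xi^{(t)}+\frac1{J_2}\sum_{t=1}^{J_2}\sum_{h=0}^H\Phi_h\circ\Big(\xi^+_{h,t}(\xi^+_{h,t})^T-\xi^-_{h,t}(\xi^-_{h,t})^T\Big).
\end{equation}
Then $\EE\hat T=T$. By (ii) and \eqref{eq:constraints}, each entry of $\xi^\pm_{h,t}(\xi^\pm_{h,t})^T-G_h^\pm$ has $L_p$ norm at most $Cp\sqrt K$. By (i) and \eqref{eq:atom}, for large $C_4$,
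\begin{equation}\label{eq:dev}
\|\hat T_{i,j}-T_{i,j}\|_{L_p}\le Cp^{3/2}\left(J_1^{-1/2}+\big((H+1)K/J_2\big)^{1/2}\right)\le1/8 .
\end{equation}

Since $\|g_i\|_1^2\le n\,g_i^Tg_i$, we have $\sum_is_i\le n+n\,g^Tg$. The variable $g^Tg=\zeta^TX\zeta$ has mean $\Tr X\le K$, and $\|X\|_F\le K$. By (i) and (ii), for large $C_4$, its average over the $J_1$ copies deviates from its mean by at most $K/8$ in $L_p$.

By Markov's inequality and the Gaussian tail bound, the following three properties hold with probability at least $1-n^{-10}$ when $n$ is large:
\begin{enumerate}
\item[(a)] $\|\hat T-T\|_\infty\le1/2$;
\item[(b)] the sum of all $s_i$ over all copies is at most $3J_1nK$;
\item[(c)] all coordinates of all $\xi^\pm_{h,t}$ lie in $[-n,n]$.
\end{enumerate}

\medskip
\noindent\emph{Step 3: encoding.} Given $Q$, the matrix $\hat T$ is determined by the integers $s_i$, the signed indices that define $u_i$ and $u_i'$, the numbers $\|g_i\|_1/s_i\in[0,1]$, and the coordinates of the vectors $\xi^\pm_{h,t}$. Under (b), these are $O(J_1nK+J_2Hn)=O(nK\ln^5n)$ numbers. Round the real numbers to multiples of $n^{-10}$. Under (b) and (c), each number then takes $O(\ln n)$ bits, so the list fits into a word $w$ of length $B_K$. Since $s_i\le n^3$ for large $n$, the rounding changes each entry of $\hat T$ by at most $n^{-3}$.

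Define $\Dec_K(Q,w)$ by evaluating \eqref{eq:That} from the list, averaging the result with its transpose, and clipping it to $[-2,2]$. A word that does not encode a list is mapped to zero. Under (a)--(c), the clipping has no effect. Since $Y$ is symmetric, it follows that
\[
\ip{\Dec_K(Q,w)}Y\ge\ip{\hat T}Y-1/n .
\]

The variable $\ip{\hat T-T}Y$ is centered, and by \eqref{eq:dev} its standard deviation is at most $n^2/8$. By Cantelli's inequality, it exceeds $-1/2$ with probability at least $(1+n^4/16)^{-1}\ge n^{-4}$. Hence a single trial produces a word satisfying \eqref{eq:compress} with probability at least $n^{-4}/2$. Success can be checked, and $2n^5$ independent trials all fail with probability at most $e^{-n}$. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

We use Assouad's method \cite{Tsy}. Let $s=\lfloor n/(2K-2)\rfloor$. Since $K\le n/2$, we have $n/4\le(K-1)s\le n/2$ and $n/(4K)\le s\le n/K$. Take communities $\calN_1,\ldots,\calN_{K-1}$ of size $s$, and let $\calN_K$ contain the remaining nodes, of which there are at least $n/2$. Put $\delta=(64s\rho)^{-1/2}$. As $s\rho\ge1/4$, we have $\delta\le1/4$.

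For signs $\theta_{i,l}\in\{-1,1\}$, where $i\in\calN_K$ and $l<K$, define
\[
P^\theta_{i,j}=P^\theta_{j,i}=\rho(1+\delta\theta_{i,l})\qquad\text{for }j\in\calN_l,
\]
and let all other entries equal $\rho$. Each block has rank one and all entries lie in $[\rho/2,3\rho/2]$, so $P^\theta\in\calP(K,3)$.

Changing one sign alters $s$ independent Bernoulli variables. The Kullback--Leibler divergence between $\mathrm{Bernoulli}(q')$ and $\mathrm{Bernoulli}(q)$ is at most $(q'-q)^2/(q(1-q))$, and here $q(1-q)\ge\rho/8$. Hence the divergence between the two laws of $A$ is at most $32s\rho\delta^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For any value of $\check P$, the two losses $\sum_{j\in\calN_l}|\check P_{i,j}-P^\theta_{i,j}|$ that correspond to $\theta_{i,l}=\pm1$ add up to at least $2s\rho\delta$. Thus, under uniformly random signs, this loss has expectation at least $s\rho\delta/2$. Summing over $(i,l)$, we find that the average risk is at least
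\[
n_K(K-1)s\rho\delta/2\ge n^2\rho\,\delta/16 .
\]
It remains to note that $\delta\ge\frac18\sqrt{K/(n\rho)}$. \qed

\subsection{Supplementary statements and their proofs}

\begin{lem}\label{lem:conc}
Let $b(\ell)=12(\sqrt{\ell N}+\ell)$, and let $n$ exceed an absolute constant. With probability at least $1-n^{-3}$, for all binary strings $z$ and $z'$,
\begin{align}
|\ip{\tilde T(z)}{A-P_*}|&\le b(\ell(z)),\label{eq:conc1}\\
|\ip{\Sigma(z,z')}{A-P_*}|&\le b(\ell(z))+b(\ell(z')),\label{eq:conc2}\\
\big|\,\|A\|_1-\|P_*\|_1\big|&\le N/2 .\label{eq:conc3}
\end{align}
\end{lem}

\noindent{\bf Proof.} Let $T$ be a fixed symmetric matrix with $\|T\|_\infty\le2$. Then $\ip T{A-P_*}$ is a sum of independent centered variables, indexed by $i\le j$ and bounded by $4$. Its variance is at most $8N$. By Bernstein's inequality \cite[Theorem~2.10]{BLM},
\[
\PP\left\{|\ip T{A-P_*}|>4\sqrt{Nu}+3u\right\}\le2e^{-u},\qquad u>0 .
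\]
The matrices $\tilde T(z)$ and $\Sigma(z,z')$ do not depend on the data. Apply the inequality to them with $u=4\ell(z)$ and $u=4\ell(z)+4\ell(z')$, respectively. Apply it also to the matrix of ones with $u=4\ln n$, and recall that $N\ge n$. Since $\sum_ze^{-4|z|}\le2$, the total probability of failure is at most $Cn^{-4}$. \qed

\begin{lem}\label{lem:mw}
Consider a stage of Algorithm~1 with $\|Q^\circ-P_*\|_1\le r$, and let $\gamma=r/\Gamma$. If each of the first $t$ updates satisfies $\ip{T'}{W-P_*}\ge2\gamma$, then $t\le2\Gamma^2\ln(2n^2)$.
\end{lem}

\noindent{\bf Proof.} Let $\phi(M)=\ln\sum_\alpha\cosh(\beta M_\alpha)$, where $\alpha$ runs over all entries, and let $L=\sinh(\beta M)/\sum_\alpha\cosh(\beta M_\alpha)$. Then $W=Q^\circ-rL$. Draw an entry $\alpha$ and a sign $\epsilon$ with probability proportional to $\exp(\epsilon\beta M_\alpha)$. The variable $\epsilon T'_\alpha$ lies in $[-2,2]$ and has mean $\ip{T'}L$. By Hoeffding's lemma,
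\[
\phi(M+T')-\phi(M)=\ln\EE\exp(\beta\epsilon T'_\alpha)\le\beta\ip{T'}L+2\beta^2 .
\]
Hence each update satisfies
\[
2\gamma\le\ip{T'}{Q^\circ-P_*}-\frac r\beta\,[\,\phi(M+T')-\phi(M)\,]+2r\beta .
\]
Sum these inequalities, and let $M$ now denote the sum of the $t$ matrices $T'$. We have $\ip M{Q^\circ-P_*}\le r\|M\|_\infty$ and $\phi(M)-\phi(0)\ge\beta\|M\|_\infty-\ln(2n^2)$. Since $2r\beta=\gamma$, we obtain $\gamma t\le(r/\beta)\ln(2n^2)$, which is the required bound. \qed

\begin{lem}\label{lem:elem}
Let $q,r\ge0$ and $\eta=(\sqrt q-\sqrt r)^2$. Call the pair $(q,r)$ regular if $q,r>0$ and $|\ln(q/r)|\le1$. Put $x=\ln(q/r)$ for a regular pair and $x=0$ otherwise.
\begin{enumerate}
\item[(a)] If the pair is not regular, then $\max\{q,r\}\le7\eta$.
\item[(b)] If the pair is regular, then $y=(q-r)/q$ satisfies $|y|\le2$ and $q|y-x|\le7\eta$.
\item[(c)] In both cases, $|q-r-rx|\le7\eta$.
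\end{enumerate}
\end{lem}

\noindent{\bf Proof.} Note that $(1-e^{-1/2})^2\ge1/7$. In case (a), $\min\{q,r\}\le\max\{q,r\}/e$, which gives the claim. For a regular pair, concavity of $u\mapsto1-e^{-u/2}$ on $[0,1]$ yields
\[
\eta=\max\{q,r\}\,\big(1-e^{-|x|/2}\big)^2\ge\max\{q,r\}\,x^2/7 .
\]
Moreover, $y=1-e^{-x}$ and $q-r=r(e^x-1)$. Thus (b) and (c) follow from $|e^u-1-u|\le u^2$ for $|u|\le1$. For a pair that is not regular, (c) follows from (a). \qed

\end{document}
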